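# INDUCTIVE INFERENCE OF FUNCTIONS WITH A PRESCRIBED PROBABILITY OF SUCCESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\tau_1,\tau_2,\dots$ be a computable numbering of total functions. A probabilistic strategy reads the values of some $\tau_n$ and has to find a $\tau$-index of this function. Podnieks showed that about $\ln n$ mind changes are necessary and sufficient in the worst numbering if the strategy must succeed with probability 1. We ask how many are needed if it has to succeed only with probability $p_n$, where $(p_n)$ is a computable nonincreasing sequence of rationals.

A single strategy, given a program for $\tau$, can achieve these probabilities with **one guess** if and only if $\sum p_n/n\le1$. If this series diverges and $p_1<1$, the worst-case number of mind changes is $(1+o(1))\sum_{m\le n}p_m/m$. For a constant probability $0<p<1$, computable bounds $k_n+O(1)$ can be met in every numbering if $\sum e^{-k_n/p}$ has a finite computable sum, and cannot be met in some numbering if it diverges. We also find exactly the best probability that a single strategy can guarantee on the first $n$ functions with $k$ mind changes.

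## 1. Definitions and Results

A *numbering* is a uniformly computable sequence $\tau=(\tau_1,\tau_2,\dots)$ of total functions $\mathbb N\to\mathbb N$, repetitions allowed. A *strategy* is a Turing machine with a fair coin. It reads $f(0),f(1),\dots$ and from time to time prints an index, called a *hypothesis*. Consecutive repetitions are ignored, so $k$ mind changes correspond to $k+1$ hypotheses. As usual in finite identification, the first hypothesis may be postponed. (Requiring a hypothesis from the start costs at most one more mind change.)

Let $R(M,\tau,n,k)$ be the probability that the strategy $M$, reading $\tau_n$, makes at most $k$ mind changes and that its last hypothesis is a $\tau$-index of $\tau_n$. A *universal* strategy receives a program for $\tau$ as an additional input.

We write $H_n=1+\frac12+\dots+\frac1n$ and $x^+=\max(x,0)$. Let $Z_1,Z_2,\dots$ be independent 0–1 variables with $\Pr\{Z_j=1\}=1/j$, and put $X_j=Z_1+\dots+Z_j$.

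Deterministic strategies need linearly many mind changes in the worst numbering [Ba 74], [FBP 91]. For strategies that succeed with probability 1, Podnieks [Po] found a sharp threshold at $\ln n$. By his Lemma 4, such a strategy cannot guarantee, on $n$ functions, to stay within $k$ mind changes with probability above $\Pr\{X_n\le k+1\}$. This is $1/n$ for $k=0$, and it is still polynomially small for $k=0.99\ln n$.

Success probability and mind changes have been studied together in order to compare classes of identifiable functions [Fr 79], [WFK 84]. We have not found the corresponding question for the complexity of identifying $\tau$-indices: **what remains of the threshold $\ln n$ if the strategy may fail?** It turns out that the threshold gives way to a linear trade-off. We begin with a single guess.

**THEOREM 1.** Let $p_1\ge p_2\ge\dots$ be a computable sequence of rationals in $[0,1]$. A universal strategy $M$ with $R(M,\tau,n,0)\ge p_n$ for all $\tau$ and $n$ exists if and only if
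$$\sum_{n\ge1}\frac{p_n}{n}\le1 .$$

For example, one guess can be right with probability of order $1/(\ln n\,(\ln\ln n)^2)$, for all $n$ at once.

**THEOREM 2.** Let $0<p<1$ be rational, and let $(k_n)$ be a computable sequence of natural numbers.

a) If $\sum e^{-k_n/p}$ converges to a computable real, there are a universal strategy $M$ and a constant $C$ such that $R(M,\tau,n,k_n+C)\ge p$ for all $\tau$ and $n$.

b) If the series diverges, there is a numbering $\tau$ such that, for every strategy $M$ and every $C$, we have $R(M,\tau,n,k_n+C)<p$ for infinitely many $n$.

Thus $p\ln n+(p+\delta)\ln\ln n+O(1)$ mind changes suffice for every $\delta>0$, and do not suffice for $\delta=0$. There is no term of order $\sqrt{\ln n}$.

**THEOREM 3.** Let $p_1\ge p_2\ge\dots$ be a computable sequence of rationals in $(0,1)$, and put $P_n=\sum_{m\le n}p_m/m$.

a) There are a universal strategy $M$ and a constant $C$ such that $R(M,\tau,n,k_n)\ge p_n$ for all $\tau$ and $n$, where
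$$k_n=P_n+2\sum_{m=2}^n\frac{p_m}{m\ln m}+C .$$

b) Let $(k_n)$ be a computable nondecreasing sequence of natural numbers with $\sup_n(P_n-k_n)=\infty$. Then there is a numbering $\tau$ such that, for every strategy $M$ and every $C$, we have $R(M,\tau,n,k_n+C)<p_n$ for infinitely many $n$.

If $P_n\to\infty$, the bound in a) is $(1+o(1))P_n$, so it is asymptotically optimal. For instance, a success probability of about $(\ln n)^{-\alpha}$, with $0<\alpha<1$, costs asymptotically $(\ln n)^{1-\alpha}/(1-\alpha)$ mind changes.

Finally, put
$$\rho(n,k)=\sup_M\ \inf_\tau\ \min_{i\le n}R(M,\tau,i,k),$$
where $M$ ranges over universal strategies.

**THEOREM 4.** For all integers $n\ge1$ and $k\ge0$, this supremum is attained, and
$$\rho(n,k)=\min_\sigma\frac{\mathbb E\min(X_\sigma,k+1)}{\mathbb E X_\sigma},$$
where $\sigma$ ranges over the stopping times of $(Z_j)$ with $1\le\sigma\le n$. If $\rho=\rho(n,k)<1$, then
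$$\rho H_n\le k+1\le\rho H_n+\frac{\rho^2}{1-\rho}.\tag{1}$$
In all cases, $0\le\min\{1,(k+1)/H_n\}-\rho(n,k)\le H_n^{-1/2}$.

So permission to fail raises the guarantee for one guess from $1/n$ to exactly $1/H_n$. For $c\ln n$ mind changes, with $0<c<1$, it raises a polynomially small guarantee to $c+o(1)$.

The idea behind the strategies is the following. It is useless to toss a coin once and then either stop or run the strategy of [BF 72], [Po], because the successful runs still make about $\ln n$ mind changes. Instead, each run keeps a refuted hypothesis for part of the time. These pauses are staggered, so that at every moment the required fraction of the runs holds an unrefuted hypothesis.

Several ingredients come from earlier work.

- Drawing hypotheses from a prior conditioned on the data, and defeating a strategy by excluding functions one by one, are taken from [BF 72] and [Po].
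- Keeping probability in reserve to replace refuted guesses goes back to [Fr 79].
- The pauses in Section 3 are controlled by a token bucket. Its analysis uses the classical formula for the maximum of a Poisson process with drift; see [Ta 67].
- The proof of Theorem 4 identifies the finite problem with Alaei's *magician's problem* [Al 14], with breaking probabilities $1/n,1/(n-1),\dots,1$. The allocation rule and the geometric estimate in Section 6 are Alaei's. Jiang, Ma and Zhang [JMZ 22] proved that this rule is optimal for the magician, and our stopping formula is a form of their duality. The new part of Theorem 4 is the equivalence with inference, in both directions.

We include proofs of the facts about the magician's problem that we use. Theorems 1–3 do not depend on them.

## 2. Proofs

The upper bounds of Theorems 2 and 3 come from one strategy, constructed in Section 3.

**LEMMA 1.** Let $(\pi_n)$ be a computable probability distribution with all $\pi_n>0$, and put $t_n=\ln(1/\pi_n)$. Let $d:[0,\infty)\to[0,1)$ be nonincreasing, and suppose that $D(t)=\int_0^td(s)\,ds$ is computable. Then there are a universal strategy $M$ and a constant $C$ such that, for all $\tau$ and $n$,
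$$R(M,\tau,n,D(t_n)+C)\ge d(t_n).$$

For the lower bounds, define a *block* to be a finite, linearly ordered set $I$ of indices, together with rationals $p_i\in[0,1]$ and integers $K_i\ge1$. We require that $p_i$ be nonincreasing and $K_i$ nondecreasing along the order. For nonempty $S\subseteq I$, let $p_S$ and $K_S$ be the numbers attached to the first element of $S$. Define
$$V(S)=\max\Big\{\,p_S-K_S,\ \ \frac1{|S|}\Big(p_S+\sum_{i\in S}V(S\setminus\{i\})\Big)\Big\},\tag{2}$$
omitting the second term when $|S|=1$. These are rational numbers, computable from the block.

**LEMMA 2.** Let $I$ be a block with $V(I)>0$.

a) Given a strategy $M$ and an integer $b\ge1$, one can effectively construct total functions $\tau_i$, $i\in I$, with $\tau_i(0)=b$ and the following property. In every numbering that extends this family and has $\tau_j(0)\ne b$ for $j\notin I$, some $i\in I$ satisfies $R(M,\tau,i,K_i-1)<p_i$.

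b) For every universal strategy $M$, the same inequality holds for some numbering $\tau$ and some $i\in I$.

**LEMMA 3.** Let $i_1,\dots,i_N$ be the elements of a block $I$, in order.

a) $V(I)\ge\sum_{j=1}^Np_{i_j}/j-K_{i_N}$.

b) If all $p_i$ equal $p>0$, then $V(I)\ge p\,\big(\ln\sum_{i\in I}e^{-K_i/p}-3\big)$.

Lemmas 2 and 3 are proved in Sections 4 and 5.

**PROOF OF THEOREM 1.** If $\sum_{n\le N}p_n/n>1$ for some $N$, apply Lemmas 3a and 2b to the block $\{1,\dots,N\}$ with all $K_i=1$. This proves necessity.

Suppose that $\sum p_n/n\le1$. Then $p_n\to0$. Put $c_{N,N}=1$, and $c_{N,J}=1/(J+1)$ for $1\le J<N$, so that $\sum_Jc_{N,J}=H_N$. The strategy chooses the pair $(N,J)$ with probability $(p_N-p_{N+1})c_{N,J}$. These probabilities add up to
$$\sum_N(p_N-p_{N+1})H_N=\sum_np_n/n\le1 .$$
To make the choice, lay intervals of these lengths side by side in $[0,1]$ and search for one whose interior contains a random real. If the search never ends, nothing is printed.

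The strategy then waits until at most $J$ of the indices $1,\dots,N$ agree with the data. If any remain, it prints one of them, chosen uniformly.

Let the input be $\tau_n$, let $N\ge n$, and let $s\ge1$ be the number of indices of $\tau_n$ among $1,\dots,N$. If $J\ge s$, the waiting ends and the guess is right with probability at least $s/J$. Moreover,
$$\sum_{J=s}^Nc_{N,J}\frac sJ=s\Big(\frac1N+\sum_{J=s}^{N-1}\frac1{J(J+1)}\Big)=1 .$$
So the success probability is at least $\sum_{N\ge n}(p_N-p_{N+1})=p_n$. Q.E.D.

**PROOF OF THEOREM 2.** a) Let $W=\sum e^{-k_n/p}$. Apply Lemma 1 with $\pi_n=e^{-k_n/p}/W$ and $d\equiv p$. Here $D(t_n)=k_n+p\ln W$.

b) We cut the indices into consecutive intervals $I_1,I_2,\dots$. On $I_b$ put $p_i=p$ and $K_i=k_i+b+1$, and order $I_b$ by nondecreasing $K_i$. Every tail of the series diverges. By Lemma 3b, we can therefore find, by successive searches, intervals with $V(I_b)>0$.

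Let $M_1,M_2,\dots$ be an effective list in which every strategy occurs infinitely often. Define $\tau$ on $I_b$ by Lemma 2a, applied to $M_b$ and $b$. Given $M$ and $C$, each $b\ge C$ with $M_b=M$ supplies an $i\in I_b$ with
$$R(M,\tau,i,k_i+C)\le R(M,\tau,i,k_i+b)<p .$$
Q.E.D.

**PROOF OF THEOREM 3.** a) Take $\pi_n$ proportional to $1/(n\ln^2(n+1))$. Put $t_0=0$ and $d(0)=p_1$, and let $d(t)=p_m$ for $t_{m-1}<t\le t_m$. Then $D$ is computable and $d(t_n)=p_n$. For $m\ge2$,
$$t_m-t_{m-1}\le\frac1m+\frac1{m(m-1)}+\frac2{m\ln m}.$$
Since $D(t_n)=\sum_{m\le n}p_m(t_m-t_{m-1})$, Lemma 1 gives the claim.

b) Repeat the proof of Theorem 2b with the given $p_i$ and the natural order. For an interval $I_b=\{a+1,\dots,N\}$, Lemma 3a gives
$$V(I_b)\ge\sum_{j=1}^{N-a}\frac{p_{a+j}}j-k_N-b-1\ge(P_N-k_N)-P_a-b-1 .$$
This is positive for a suitable $N$, so all the searches end. Q.E.D.

For Theorem 4, fix $n$ and $K=k+1$. For a rational $p\in(0,1]$, put $\varepsilon=1-p$. Define operators $\Gamma_m$ on real sequences $T=(T_\ell)_{\ell\in\mathbb Z}$ by
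$$(\Gamma_mT)_\ell=T_\ell+\frac{(T_{\ell-1}-T_\ell-\varepsilon)^+}m=\max\Big\{T_\ell,\ \Big(1-\frac1m\Big)T_\ell+\frac{T_{\ell-1}-\varepsilon}m\Big\}.\tag{3}$$
Let $T^{(n)}_\ell=(-\ell)^+$, let $T^{(m-1)}=\Gamma_mT^{(m)}$ for $m=n,\dots,1$, and put $\Delta(p)=T^{(0)}_K\ge0$. The next two lemmas are proved in Section 6.

**LEMMA 4.** a) If $\Delta(p)=0$, some universal strategy has $R(M,\tau,i,k)\ge p$ for all $\tau$ and all $i\le n$.

b) If $\Delta(p)>0$, then $\rho(n,k)\le p$.

**LEMMA 5.** a) $\Delta(p)=\max_\sigma\mathbb E[(X_\sigma-K)^+-\varepsilon X_\sigma]$, where the maximum is over stopping times $0\le\sigma\le n$.

b) If $p<1$ and $\Delta(p)>0$, then $K<pH_n+p^2/(1-p)$.

**PROOF OF THEOREM 4.** Let $\rho^*$ be the minimum in the theorem. It is rational, because there are finitely many stopping rules. By Lemma 5a, $\Delta(p)=0$ if and only if $p\le\rho^*$. Lemma 4 now shows that $\rho=\rho^*$ and that this value is attained.

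Taking $\sigma=n$ gives $\rho H_n\le K$. If $\rho<1$, letting $p$ decrease to $\rho$ in Lemma 5b gives the other half of (1).

Put $u=\min\{1,K/H_n\}-\rho\ge0$. If $\rho=1$, then $u=0$. Otherwise $u\le1-\rho$, and $uH_n\le1/(1-\rho)$ by (1). Hence $u^2H_n\le1$. Q.E.D.

## 3. Proof of Lemma 1

Fix a rational $\bar r$ with $d(0)<\bar r<1$. Since $\bar r<1$, there are rationals $\theta,\kappa>0$ with
$$\theta\bar r+e^{-\theta}-1\le-\kappa .$$
Choose an integer $c\ge1$ with $e^{-\kappa c}\le\bar r-d(0)$, and put
$$r(t)=\bar r\quad(-c\le t<0),\qquad r(t)=d(t)+e^{-\kappa(t+c)}\quad(t\ge0).$$
The function $r$ is nonincreasing and takes values in $(0,\bar r]$. Its integral $\Lambda(t)=\int_{-c}^tr(s)\,ds$ is computable, and $\Lambda(t)\le D(t)+c+1/\kappa$ for $t\ge0$.

**The strategy.** Choose $U$ uniformly in $[0,1)$ and define the *allowance* $A(t)=\lfloor\Lambda(t)+U\rfloor$. At step $m$, read $f(m)$ and form
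$$E_m=\{i:\tau_i(x)=f(x)\text{ for all }x\le m\},\qquad s_m=-\ln\pi(E_m).$$
Call the run *active* if its last hypothesis belongs to $E_m$. If the run is not active and has printed fewer than $A(s_m)$ hypotheses, it prints a fresh sample from $\pi$ conditioned on $E_m$. Otherwise it prints nothing at this step.

Let $f=\tau_n$. The set $E_m$ is decidable and contains $n$, so $\pi(E_m)$ is a positive computable real. The sampling and the evaluation of the integer part therefore terminate with probability 1. The numbers $s_m$ are nondecreasing and at most $t_n$. Hence every run prints at most $\Lambda(t_n)+1\le D(t_n)+C$ hypotheses.

It remains to prove that
$$\Pr\{\text{the run is active at the end of step }m\}\ge d(s_m).\tag{4}$$
Indeed, $d(s_m)\ge d(t_n)$, so (4) implies that the run is active at infinitely many steps with probability at least $d(t_n)$. The last hypothesis of such a run lies in every $E_m$, and is therefore correct.

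**A Poisson description.** Condition on $U$ and on the steps at which hypotheses have so far been printed and refuted. By induction, the hypothesis of a run that is active after step $j$ has distribution $\pi$ conditioned on $E_j$. So it is refuted at step $j+1$ with conditional probability $1-e^{-(s_{j+1}-s_j)}$.

We may therefore generate the history of printings and refutations as follows. Take a Poisson process $\Pi$ of rate 1 on the line, independent of $U$. Refute the active hypothesis at step $j+1$ exactly when $\Pi$ has a point in $(s_j,s_{j+1}]$, and charge the refutation to the first such point. Different refutations are charged to different points.

Fix $m$, and put $t=s_m$ and $r=r(t)$. Suppose that the run is not active at the end of step $m$. Then it has printed $A(t)$ hypotheses, and all of them have been refuted.

Let $0\le u\le t+c$. A refutation charged to a point before $t-u$ concerns a hypothesis printed at a step $j$ with $s_j<t-u$. There are at most $A(t-u)$ such hypotheses. Writing $\Pi[a,b]$ for the number of points in $[a,b]$, we obtain
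$$A(t)-A(t-u)\le\Pi[t-u,t].$$

Let $\xi$ be the fractional part of $\Lambda(t)+U$. It is uniform on $[0,1)$ and independent of $\Pi$. As the rate is nonincreasing,
$$A(t)-A(t-u)\ge\Lambda(t)-\Lambda(t-u)-\xi\ge ru-\xi .$$
Put $Y(u)=ru-\Pi[t-u,t]$ for all $u\ge0$. We have shown that the run is active whenever
$$\sup_{0\le u\le t+c}Y(u)>\xi.\tag{5}$$

**The probability of (5).** Since $0<r<1$, there is $\varphi>0$ with $r\varphi=1-e^{-\varphi}$. Then $e^{\varphi Y(u)}$ is a martingale. The process $Y$ has no upward jumps and tends to $-\infty$. Stopping it when it first reaches a level $v>0$ gives $\Pr\{\sup Y\ge v\}=e^{-\varphi v}$. Consequently,
$$\Pr\Big\{\sup_{u\ge0}Y(u)>\xi\Big\}=\int_0^1e^{-\varphi v}\,dv=r .$$

Next, $e^{\theta Y(u)}$ is a nonnegative supermartingale with expectation at most $e^{-\kappa u}$. By the maximal inequality,
$$\Pr\Big\{\sup_{u\ge t+c}Y(u)>0\Big\}\le e^{-\kappa(t+c)} .$$
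So (5) has probability at least $r-e^{-\kappa(t+c)}=d(t)$. This proves (4). Q.E.D.

## 4. Proof of Lemma 2

Fix a rational $\delta>0$ with $\delta|I|<V(I)$. We maintain a set $S$ of *survivors* and a string $\alpha$, which is the part of their functions defined so far. Initially $S=I$ and $\alpha=(b)$. The construction proceeds in stages.

**A stage.** Append 0 to $\alpha$. Simulate $M$ on the input $\alpha$ for $|\alpha|$ steps, with all possible coin tosses. Call a coin sequence $\omega$ *good* if an element of $S$ occurs among the first $K_S$ hypotheses of its simulation. Assign a good $\omega$ to the earliest such hypothesis, and let $G_i$ be the set of sequences assigned to $i$. The sets $G_i$ are disjoint and have computable rational probabilities. Repeat all this until
$$\sum_{i\in S}\Pr(G_i)\ge p_S-\delta.\tag{6}$$

When (6) holds, the stage ends in one of two ways.

1. If $V(S)=p_S-K_S$, give one *mark* to every good $\omega$. Complete all survivors by zeros and terminate.
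2. Otherwise choose $i\in S$ maximizing $\Pr(G_i)+V(S\setminus\{i\})$. Give one mark to every $\omega\in G_i$. Then *exclude* $i$: put $\tau_i=\alpha1000\dots$, remove $i$ from $S$, and start a new stage.

Whether or not all stages end, the functions $\tau_i$ are total and uniformly computable.

Suppose that some stage never ends. Then all its survivors equal $b000\dots$, and $S$ is exactly the set of indices of this function. During the stage, the set of good sequences increases. It eventually contains each $\omega$ whose run succeeds with at most $K_S$ hypotheses. Thus the first element $i$ of $S$ satisfies $R(M,\tau,i,K_i-1)\le p_i-\delta$, as required.

Suppose instead that every stage ends, and let $S^*$ be the last set of survivors. In case 2, averaging over $S$ and using (2) and (6) shows that the chosen $i$ satisfies
$$\Pr(G_i)\ge V(S)-V(S\setminus\{i\})-\delta .$$
In case 1, the marked set has probability at least $p_{S^*}-\delta=V(S^*)+K_{S^*}-\delta$. There are at most $|I|$ stages, so the expected number of marks is at least
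$$V(I)+K_{S^*}-\delta|I|>K_{S^*}.\tag{7}$$

On the other hand, the marks of a fixed $\omega$ correspond to distinct indices, since an excluded index never returns. Also $K_S\le K_{S^*}$ at every stage. So all these indices occur among the first $K_{S^*}$ hypotheses printed with coins $\omega$ on the final $\alpha$. Hence no $\omega$ has more than $K_{S^*}$ marks, contradicting (7). This proves a).

For b), take $b=1$ and put $\tau_j\equiv0$ for $j\notin I$. Apply the construction to $M$ supplied with an arbitrary program $e$. The result is a total numbering, effectively in $e$. By the recursion theorem, some $e$ is a program for the resulting numbering. Q.E.D.

**Remark.** The same construction bounds expectations. Let any printed element of $S$, however late, make $\omega$ good. If $M$ identifies each $\tau_i$ in the limit with probability at least $p_i$, then every stage ends. By (7), the expected number of hypotheses on some $\tau_i$ exceeds $K_i$.

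Now take $p=1$ and arrange the blocks as in Theorem 2b. For every computable $(k_n)$ with $\sum e^{-k_n}=\infty$, we obtain a numbering in which no strategy succeeding with probability 1 makes at most $k_n+O(1)$ mind changes on average. This is a converse to the bound $\ln(1/\pi_n)$ in Lemma 2 of [Po].

## 5. Proof of Lemma 3

a) Delete the elements of $I$ in a uniformly random order, and let $S_m$ be the remaining set of size $m$. Taking the second term of (2) whenever it is available gives
$$V(I)\ge\mathbb E\sum_{m=1}^N\frac{p_{S_m}}m-K_{i_N}.$$
Suppose that deleting $i$ earns $p_i$ if $i$ is the first element of the current set, and earns nothing otherwise. Given $S_m$, the expected gain from the next deletion is $p_{S_m}/m$. The element $i_j$ earns its reward exactly when it is deleted after all of $i_1,\dots,i_{j-1}$, which has probability $1/j$. So the expectation above equals $\sum_jp_{i_j}/j$.

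b) Put $w_i=e^{-K_i/p}$. For nonempty $S$, define
$$W(S)=\sum_{i\in S}w_i,\qquad Q(S)=\sum_{i\in S}\Big(\frac{w_i}{W(S)}\Big)^2,\qquad\Phi(S)=\ln W(S)+2Q(S)-3 .$$
It suffices to prove $V(S)\ge p\,\Phi(S)$, which we do by induction on $|S|$. Write $q_i=w_i/W(S)$ and $Q=Q(S)\le1$.

Suppose first that some $q_i>1/4$. This includes the case $|S|=1$. The first term of (2) gives
$$V(S)/p\ge1+\ln\max_{i\in S}w_i>\ln W(S)+1-\ln4>\ln W(S)-1\ge\Phi(S).$$

Now suppose that all $q_i\le1/4$. Then $\ln(1-q_i)\ge-q_i-q_i^2$, so
$$\sum_{i\in S}\big(\ln W(S\setminus\{i\})-\ln W(S)\big)\ge-1-Q .$$
Also,
$$Q(S\setminus\{i\})=\frac{Q-q_i^2}{(1-q_i)^2}\ge(Q-q_i^2)(1+2q_i),$$
and hence
$$\sum_{i\in S}\big(Q(S\setminus\{i\})-Q\big)\ge Q-2\sum_{i\in S}q_i^3\ge Q/2 .$$
Together these estimates give $1+\sum_{i\in S}\Phi(S\setminus\{i\})\ge|S|\,\Phi(S)$. The second term of (2) and the induction hypothesis now yield $V(S)\ge p\,\Phi(S)$. Q.E.D.

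## 6. Proofs of Lemmas 4, 5

**PROOF OF LEMMA 4a.** The strategy keeps a set $S$, initially $\{1,\dots,n\}$, from which it discards indices that disagree with the data. If one value refutes several indices, it processes them one at a time in increasing order. Thus the successive sets $S$ do not depend on the coins.

Call a run *active* if its last hypothesis lies in $S$. Let $L$ be the number of its hypotheses discarded so far. Put
$$F_\ell=\Pr\{L<\ell\},\qquad g_\ell=\min(F_\ell,p),\qquad a_\ell=g_{\ell+1}-g_\ell .$$
We maintain the following condition, which keeps active the runs that have used the fewest hypotheses.

> $(*)$ For each $\ell$, the event "active and $L=\ell$" has probability $a_\ell$. Conditioned on this event, the hypothesis is uniform on $S$.

Initially, $(*)$ is achieved by printing a uniform element of $S$ with probability $p$.

Let an index be discarded when $|S|=m$, and denote the new values by primes. Then
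$$F'_\ell=F_\ell-(g_\ell-g_{\ell-1})/m.\tag{8}$$
The runs that are still active with $L=\ell$ have probability $(1-1/m)a_\ell$, and their hypotheses are uniform on the new $S$. Since $g'_{\ell+1}\ge g_{\ell+1}-a_\ell/m$ and $g'_\ell\le g_\ell$, we have
$$(1-1/m)a_\ell\le a'_\ell\le F'_{\ell+1}-F'_\ell .$$
So, for $m>1$, we can restore $(*)$ by letting each inactive run with $L=\ell$ print a uniform element of the new $S$ with a suitable probability. This probability is rational and computable from $n,m,\ell,p$.

On input $\tau_i$ with $i\le n$, the set $S$ stabilizes at a nonempty set of correct indices. The run is then active with probability $\sum_\ell a_\ell=p$.

To count hypotheses, put $T_\ell=\mathbb E(L-\ell)^+$, so that $T_{\ell-1}-T_\ell=1-F_\ell$. A discard increases $T_\ell$ by
$$\frac1m\Pr\{\text{active and }L\ge\ell\}=\frac{(p-F_\ell)^+}m=\frac{(T_{\ell-1}-T_\ell-\varepsilon)^+}m.\tag{9}$$
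Thus $T=T^{(m)}$ when $|S|=m$. Imagine that discarding continues until $S$ is empty. The final $L$ is at least the number of hypotheses actually printed, and it satisfies $\mathbb E(L-K)^+=\Delta(p)=0$. So at most $K$ hypotheses are printed, with probability 1. Q.E.D.

**PROOF OF LEMMA 4b.** Given a universal strategy $M$, use the construction of Section 4, including the recursion theorem, with $I=\{1,\dots,n\}$ and all $K_i=K$. Replace the right side of (6) by $p$. Every stage that ends will now exclude an index, chosen as follows.

Let $L(\omega)$ be the current number of marks, let $T_\ell=\mathbb E(L-\ell)^+$, and let $m=|S|$. Marking $G_i$ would replace $T$ by the sequence
$$T^i_\ell=T_\ell+\Pr(G_i\cap\{L\ge\ell\}).$$
The disjoint sets $G_i$ have total probability at least $1-\varepsilon$. Hence, in every coordinate,
$$\frac1m\sum_{i\in S}T^i\ge\Gamma_mT .$$

By (3), each coordinate of each $\Gamma_j$ is a convex, coordinatewise nondecreasing function of its argument. The same is therefore true of $\Psi_j(T)=(\Gamma_1\cdots\Gamma_jT)_K$, where $\Psi_0(T)=T_K$. By Jensen's inequality, some $i\in S$ satisfies
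$$\Psi_{m-1}(T^i)\ge\Psi_{m-1}(\Gamma_mT)=\Psi_m(T).$$
Such an $i$ can be found by a finite computation with rationals. Mark $G_i$ and exclude $i$.

If all $n$ stages ended, the final marks would satisfy $\mathbb E(L-K)^+\ge\Psi_n(T^{(n)})=\Delta(p)>0$. But $L\le K$, as in Section 4. So some stage never ends, and its survivors satisfy $R(M,\tau,i,k)\le p$. Q.E.D.

**PROOF OF LEMMA 5.** We use the process from the proof of Lemma 4a, continued until $S$ is empty. It is defined whatever the value of $\Delta(p)$. Each $F_\ell$ is nonincreasing along this process.

a) Consider the moment when $|S|=m$. If $F_\ell\ge p$, then by (9) the coordinate $T_\ell$ has not yet increased, so $T^{(m)}_\ell=(-\ell)^+$. If $F_\ell<p$, the second term of the maximum in (3) exceeds $T^{(m)}_\ell\ge(-\ell)^+$. In both cases,
$$T^{(m-1)}_\ell=\max\Big\{(-\ell)^+,\ \Big(1-\frac1m\Big)T^{(m)}_\ell+\frac1m\big(T^{(m)}_{\ell-1}-\varepsilon\big)\Big\}.$$
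The two terms correspond to stopping and to observing $Z_m$. Backward induction from $m=n$ gives
$$T^{(m)}_\ell=\max_{m\le\sigma\le n}\mathbb E\big[(X_\sigma-X_m-\ell)^+-\varepsilon(X_\sigma-X_m)\big].$$
Now take $m=0$ and $\ell=K$.

b) We first show that
$$g_{\ell-1}\le pF_\ell\quad\text{for all }\ell\tag{10}$$
throughout the process. This is clear initially. Consider a discard, and put $x=1/m$.

If $F_{\ell-1}\ge p$, then (8) gives $F'_\ell=F_\ell$, while $g'_{\ell-1}\le g_{\ell-1}$. So (10) is preserved. If $F_{\ell-1}<p$, then $g_{\ell-1}=F_{\ell-1}$, and (8) and (10) give
$$g'_{\ell-1}=(1-x)g_{\ell-1}+xg_{\ell-2}\le p\big((1-x)F_\ell+xF_{\ell-1}\big)\le pF'_\ell .$$
This proves (10).

Suppose that $\Delta(p)>0$. By (9), $F_K<p$ before some discard, and hence also when $|S|=1$. At that moment $\mathbb EL=p(H_n-1)$, and (10) gives $F_{K-j}\le p^jF_K$ for $j\ge0$. Therefore
$$K-p(H_n-1)\le\mathbb E(K-L)^+=\sum_{\ell=1}^KF_\ell<\frac p{1-p}.$$
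Rearranging gives $K<pH_n+p^2/(1-p)$. Q.E.D.

**Concluding remark.** Two questions remain open here. Theorem 2 does not cover a convergent series whose sum is not computable. For general $(p_n)$, the bounds of Theorem 3 differ by $2\sum_{2\le m\le n}p_m/(m\ln m)+O(1)$. This difference is bounded when, for example, $p_n=O((\ln n)^{-\alpha})$ for some $\alpha>0$, and Theorem 2 determines the second-order term for constant $p_n$. We have not determined it for probabilities that tend to zero very slowly.
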